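# From Estimating g-Leakage to Learning an Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning measures the $g$-vulnerability of a black-box system by training an attack and recording its gain. Other estimators can detect leakage without producing any attack, sometimes from far fewer samples. We ask how much the learning approach can miss. We prove that any $n$-sample estimator that never overestimates on average can be turned into a learner whose attack gains, on every system, what the estimator reports, up to $\varepsilon$. For an adversary with $t$ tries and $K$ possible secrets, the learner needs $O_\varepsilon(t\,n^2\log\log K)$ samples, whatever the set of observables. Some dependence on $K$ is unavoidable: even for one try, $\Omega(n^2\log\log\log K)$ samples can be necessary. If the estimator may choose the inputs, the conversion fails. In that model $O(d)$ queries can certify that a system reveals its secret, while every attack needs $\Omega(2^d)$ queries.

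**Keywords:** $g$-vulnerability estimation; machine learning; sample complexity

## 1 Introduction

Quantitative information flow (QIF) measures what an adversary gains from seeing the output of a system. For systems known only through input-output pairs, Cherubin et al. [4] and Romanelli et al. [17] measure this gain by machine learning (ML). They train a strategy on some of the pairs and evaluate it on the others. On average, the result never exceeds the true vulnerability, whatever the system. It is accurate whenever a good strategy can be learned.

Suppose, however, that no learner finds a good attack. Could another estimator, with the same one-sided guarantee, still show that the system leaks?

To some extent it can. Suppose that there are $k$ observables, and that a sample of size proportional to $\sqrt k$ never pairs one observable with two different secrets. This is good evidence that the observable nearly determines the secret. Yet learning which secret goes with which observable takes order $k$ samples. Long secrets allow much subtler consistency checks, so one might expect much larger gaps.

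We show that, for sampled data, this example is almost the worst possible. The gap is at most quadratic, times a factor that is only logarithmic in the *bit length* of the secret for adversaries with a fixed number of tries. In this sense the train-and-validate approach is complete. We also show that it is not complete when one may interact with the system. The two kinds of black-box access considered in [17] therefore behave very differently.

| Symbol | Description |
|---|---|
| $\mathcal X,\mathcal Y,\mathcal W$ | secrets, observables, guesses |
| $K$ | number of secrets |
| $V_g(P)$ | $g$-vulnerability of the system $P$ |
| $V(f,P)$ | expected gain of the strategy $f$ on $P$ |
| $t$ | width of the gain function |
| $n,\ m$ | samples used by the estimator and by the learner |
| $\beta(A)$ | largest upward bias of the estimator $A$ |

### 1.1 Our contribution

- We convert every estimator into a learner with $O_\varepsilon(t\,n^2\log\log K)$ samples (Theorem 3.2).
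- The main tool is an exact representation theorem. Samples whose secrets are hard to learn are a mixture of independent samples whose secrets are hard to guess (Theorem 4.1).
- We give lower bounds of order $n^2t$ and $n^2\log\log\log K$ (Theorems 5.1 and 5.2).
- We give an exponential gap between estimating and attacking when inputs can be chosen (Theorem 5.3).

### 1.2 Related work

Gain functions were introduced by Alvim et al. [1]. The results of [4, 17] go from learning to estimation, and we prove a converse. Estimation over unrestricted finite channels is studied in [8, 10]. Kong et al. [12] give a structured model in which the optimal value is easier to estimate than a policy is to learn.

The closest earlier result that we know is by Kothari and Livni [13]. For binary labels, they turn an $n$-sample test that separates structure from pure noise into an agnostic learner with $O(n^3/\varepsilon^2)$ samples. Dwork and Tankala [6] derive structure from sample-based testers of Boolean functions. The equivalence between unpredictability and pseudoentropy for short secrets [19] is a computational relative of Theorem 4.1.

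The standard conditioning argument of Raghavendra and Tan [16] gives a conversion with a factor $\log K$, which we include for comparison. Our main result improves that factor exponentially. Its proof combines conditionally independent copies, as in [20], with an entropy version of the counting in Natarajan's lemma [15]. The device of fooling a test with a distribution on about $n^2$ sample points is also standard (see, e.g., [7]).

Brukhim et al. [2] used the hyperbolic complexes of [9] to build an unlearnable class of Natarajan dimension one. Theorem 5.2 needs such a class with an explicit bound on the number of labels. We construct one directly from a discrete form of Chen's iterated integrals [3]. A doubly logarithmic bound for related complexes appears in [5]. Theorem 5.3 adapts locking schemes [11] and the sum-check argument [14].

## 2 Preliminaries

### 2.1 Quantitative information flow

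The sets $\mathcal X,\mathcal Y,\mathcal W$ are finite, and $K=|\mathcal X|\ge2$. A *system* is a joint distribution $P$ on $\mathcal X\times\mathcal Y$, induced by a prior and a channel. A gain function is a map $g:\mathcal W\times\mathcal X\to[0,1]$. For a distribution $\pi$ on $\mathcal X$ and a system $P$, the prior and posterior vulnerabilities are
$$V_g(\pi)=\max_w\sum_x\pi(x)g(w,x),\qquad V_g(P)=\sum_y\max_w\sum_xP(x,y)g(w,x).$$
A strategy $f:\mathcal Y\to\mathcal W$ gains $V(f,P)=\mathbb E_P\,g(f(Y),X)$, so $V_g(P)=\max_fV(f,P)$.

We say that $g$ has *width* $t\ge1$ if $\sum_xg(w,x)\le t$ for every $w$. Bayes vulnerability has width $1$, and the $t$-tries gain has width $t$. After rescaling to $[0,1]$, the location privacy gain of [17] has width $5$.

### 2.2 Learners and ensembles

A *learner* maps $m$ independent samples of $P$ to a strategy $\hat f$, possibly at random. We do not restrict its running time.

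An *ensemble* $\Pi$ is a finitely supported distribution over systems. Samples from $\Pi$ are obtained by drawing $P\sim\Pi$ once and then sampling $P$ independently. They are exchangeable. Let $G_m(\Pi)$ be the largest expected gain on a fresh sample of a guess computed from its observable and $m$ other samples. Equivalently, it is the largest value of $\mathbb E\,V(\hat f,P)$ over learners.

## 3 Learning from an estimator: statistical bounds

### 3.1 Main definitions

**Definition 3.1.** An *estimator* is a possibly randomized map $A:(\mathcal X\times\mathcal Y)^n\to[0,1]$, with $n\ge1$. Write $\bar A(P)$ for its mean on independent samples of $P$. Its *optimism* is
$$\beta(A)=\sup_Q\big(\bar A(Q)-V_g(Q)\big),$$
where $Q$ ranges over all systems on $\mathcal X\times\mathcal Y$.

A train-and-validate estimator has $\beta\le0$. A lower confidence bound that fails with probability at most $\delta$ has $\beta\le\delta$. Small optimism does not require accuracy on any system.

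Some condition of this kind is needed. The constant $1$ is the exact Bayes vulnerability of every injective deterministic channel, but it does not help to invert one.

### 3.2 Bounds on the gain of the attack

**Theorem 3.2 (Every estimator yields an attack).** There is a universal constant $c$ with the following property. Let $g$ have width $t$, let $A$ be an estimator with $n$ samples, and let $0<\varepsilon\le1/2$. Then there is a learner with
$$m\le c\,n^2\min\left\{\frac{\ln K}{\varepsilon^2},\ \frac{t\,\ln\ln(eK)}{\varepsilon^8}\right\}\tag{1}$$
samples such that, for every system $P$,
$$\mathbb E\,V(\hat f,P)\ \ge\ \bar A(P)-\beta(A)-\varepsilon .$$

The first term in (1) comes from the conditioning argument of [16]. The second is our main result. Neither depends on $|\mathcal Y|$ or $|\mathcal W|$. The proof is in Appendix B.

### 3.3 Sample complexity

Let $\mathcal P$ be any family of systems, such as those with some structure that a neural network is meant to exploit. Let $N_{\rm est}(\varepsilon)$ be the least sample size of an estimator with optimism at most $\varepsilon$ and with $\mathbb E|A-V_g(P)|\le\varepsilon$ on $\mathcal P$. Let $N_{\rm learn}(\varepsilon)$ be the least sample size of a learner with $\mathbb E\,V(\hat f,P)\ge V_g(P)-\varepsilon$ on $\mathcal P$.

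**Corollary 3.3.** For every family $\mathcal P$,
$$N_{\rm est}(2\varepsilon)\le N_{\rm learn}(\varepsilon)+\lceil\varepsilon^{-2}\rceil,\qquad N_{\rm learn}(3\varepsilon)\le c\,\varepsilon^{-8}\,t\,N_{\rm est}(\varepsilon)^2\ln\ln(eK).$$

The first inequality follows by validating the learned strategy on fresh samples, as in [17]. The second is immediate from Theorem 3.2.

## 4 From unpredictability to low vulnerability via resampling

If the secrets of an ensemble are hard to learn, we construct systems of low vulnerability that produce the same samples. An estimator with small optimism must report a low value on these systems, and hence on the ensemble.

**Theorem 4.1 (Product representation).** Let $g$ have width $t$, and let $k\ge1$ and $0<\eta\le1/2$. There is $m=O(k\,t\,\eta^{-7}\ln\ln(eK))$ such that, for every ensemble $\Pi$, there are jointly random observables $Y_1,\dots,Y_k$ and distributions $\nu_1,\dots,\nu_k$ on $\mathcal X$ with the following properties.

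(a) If the $\tilde X_i\sim\nu_i$ are drawn conditionally independently, then $(\tilde X_i,Y_i)_{i\le k}$ has exactly the law of $k$ samples from $\Pi$.

(b) $\mathbb E\,\frac1k\sum_iV_g(\nu_i)\le G_m(\Pi)+4\eta$.

We obtain $\nu_i$ by resampling the $i$-th secret several times. The difficulty is that these copies reveal information about the secrets not yet resampled, and may determine them. We therefore sort the secrets by the order of magnitude of their uncertainty and process the least uncertain first. The information released is then small compared with the uncertainty of what remains. A learner can halve the uncertainty only about $\log\log K$ times, which explains the bound.

For $j\ge0$, set
$$L_j=\frac{2^{j+3}}{\eta},\qquad\theta_j=2^j\eta^2,\qquad B=\left\lceil \frac t{\eta^2}\right\rceil,\qquad c_j=2BL_j,$$
and let
$$M=\left\lceil\frac{8kc_0}{\eta^3}\right\rceil,\qquad\rho=\left\lceil\frac{8\ln\ln(eK)}{\eta}\right\rceil,\qquad m=\rho M .$$

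### 4.1 Choosing the scales

A *predictor* assigns to each $y$ a strictly positive distribution $q(\cdot|y)$ on $\mathcal X$. Its *surprise* at $(x,y)$ is
$$\ell(x,y)=L_0+\max\Big\{0,\ \ln\frac1{t\,q(x|y)}\Big\}.$$
The *scale* of $(x,y)$ is the integer $j\ge0$ with $L_j\le\ell(x,y)<2L_j$. A *short list* for scale $j\ge1$ is a set of at most $te^{L_j/8}$ secrets.

**Lemma 4.2 (Stable scales).** For some $0\le r<\rho$ there is a predictor, computed from $rM$ samples, with the following property. Let $(X,Y)$ be a fresh sample and $J$ its scale. Let $\Lambda_1,\Lambda_2,\dots$ be short lists for the scales $1,2,\dots$, computed from $Y$, those $rM$ samples and $M-1$ other samples. Then
$$\mathbb P(J\ge1,\ X\in\Lambda_J)\le\eta .$$

### 4.2 Resampling

Let $F$ denote the $rM$ samples of Lemma 4.2. Take a batch of $M$ further samples $(X_i,Y_i)$, with scales $J_i$. Independently, take a uniformly random $k$-subset $T$ of the batch. Let $M_j$ and $k_j$ count the indices of scale $j$ in the batch and in $T$.

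Fix a value of $\mathcal G=(F,J_1,\dots,J_M,T)$, and renumber the batch so that its scales are nondecreasing. Write $\mathbf Y=(Y_1,\dots,Y_M)$. All laws and mutual informations in the algorithm are conditional on this value of $\mathcal G$.

> **Algorithm 1 (Resampling).** Let $Z_0$ be empty. For $i=1,\dots,M$, with $j=J_i$:
>
> 1. Let $I_i=I(X_i;Z_{i-1}\mid\mathbf Y,X_{>i})$. Call $i$ *light* if $I_i\le\theta_j$, and *heavy* otherwise.
> 2. If $k_j$ indices of scale $j$ have been kept, drop $i$. Otherwise keep $i$ if it is light, or if all remaining indices of scale $j$ are needed to reach $k_j$. In the remaining case drop it.
> 3. If $i$ is dropped, set $Z_i=Z_{i-1}$. If it is kept, draw $B$ independent copies from the law of $X_i$ given $(\mathbf Y,X_{>i},Z_{i-1})$. Let $\nu_i$ be their empirical distribution, and set $Z_i=(Z_{i-1},\nu_i)$.

Each $I_i$ is a number determined by $\mathcal G$. Hence the set $S$ of kept indices is also determined by $\mathcal G$. It has exactly $k_j$ elements of scale $j$.

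*Correctness.* The following lemmas, like Lemma 4.2, are proved in Appendix A.

**Lemma 4.3.** The pairs $(Y_i,\nu_i)_{i\in S}$, listed in random order, satisfy Theorem 4.1(a).

**Lemma 4.4.** The expected number of heavy indices in $S$ is at most $\eta k$.

**Lemma 4.5.** The expected sum of $V_g(\nu_i)$ over the light indices in $S$ is at most $k(G_m(\Pi)+3\eta)$.

Since $V_g\le1$, these three lemmas prove Theorem 4.1.

### 4.3 A consequence for classification

The Natarajan dimension of a class $\mathcal H\subseteq\mathcal X^{\mathcal Y}$ is the largest $d$ for which there are $d$ observables, each with two distinct secrets, such that $\mathcal H$ realizes all $2^d$ selections. The classical sample bound in terms of $d$ has a factor $\log K$ [15].

**Corollary 4.6.** If $\mathcal H$ has Natarajan dimension $d\ge1$, then some learner with $O(d\,\varepsilon^{-8}\ln\ln(eK))$ samples has expected classification error at most $\varepsilon$ whenever $X=h(Y)$ for some $h\in\mathcal H$.

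The proof is in Appendix B.

## 5 Evaluation of the bounds

We test Theorem 3.2 in three scenarios, with proofs in Appendix C. Fix $0<\varepsilon\le1/4$. We say that $g$ has a *gap* $(n,m)$ if there is a family of systems with $V_g=1$ such that:

- some $n$-sample estimator of optimism at most $\varepsilon$ always outputs $1$ on the family;
- every learner with at most $m$ samples has expected gain at most $\varepsilon$ on some member of the family.

Below, the constant $c_\varepsilon>0$ and the meaning of "large" depend only on $\varepsilon$.

### 5.1 Multiple guesses

**Theorem 5.1.** For all large $n$ and $t$, the $t$-tries gain on a suitable set of $K$ secrets, with $\ln K=\Theta_\varepsilon(t)$, has a gap $(n,\ c_\varepsilon n^2t)$.

At fixed accuracy, the first term of (1) is therefore optimal when the width is unrestricted. For these systems the second term is optimal up to its doubly logarithmic factor.

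### 5.2 One guess

One might hope that for Bayes vulnerability the number of secrets does not matter at all. This is false.

**Theorem 5.2.** For all large $n$ and $K$, the one-try gain on a suitable set of at most $K$ secrets has a gap $(n,\ c_\varepsilon n^2\ln\ln\ln K)$.

### 5.3 Chosen inputs

Now let the estimator also submit secrets of its choice to the channel and receive independent outputs. Its optimism is still taken over all priors and all channels.

**Theorem 5.3.** For every $d\ge3$ there is a family of systems with uniform prior, Bayes vulnerability $1$, and secrets and observables of $O(d\log d)$ bits, such that:

(a) an estimator of optimism at most $\varepsilon$, using $O(d\,\varepsilon^{-1}\ln(1/\varepsilon))$ samples and queries, always outputs $1$ on the family;

(b) every attacker with $m$ queries succeeds with probability at most $(2m+2)2^{-d}$ on some member, even if it may query after seeing the target observable.

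### 5.4 Discussion

Theorem 3.2 concerns samples, and its learner comes from a minimax argument. No general conversion can run in time polynomial in the bit length if a one-way permutation $\phi$ exists. Indeed, the estimator that checks $y=\phi(x)$ on one sample has optimism at most $0$ for Bayes vulnerability, while a matching attack inverts $\phi$.

The theorem also relies on the optimism being small for every prior, since the systems built in Section 4 need not have the original one.

## 6 Conclusion and future work

Leakage that can be certified from $n$ input-output samples can be exploited by a $t$-tries attack learned from $O_\varepsilon(t\,n^2\log\log K)$ samples. With chosen inputs, the attack can cost exponentially more than the certificate.

We have not determined the exact dependence on $K$ for one try. It lies between $\log\log\log K$ and $\log\log K$. We have also made no attempt to optimize the exponent of $\varepsilon$.

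## A Resampling

### A.1 Proof of Lemma 4.2

We define predictors $q_0,\dots,q_\rho$, where $q_r$ uses $rM$ samples and $q_0$ is uniform. Given $q_r$, choose nonempty short lists $\Lambda_j$ that maximize the probability in the lemma, and call the maximum $\gamma_r$. Set
$$q_{r+1}=\tfrac12q_r+\tfrac12\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(\Lambda_j).$$

Let $\ell_r$ be the surprise of $q_r$ at a fresh sample, and put $\Phi_r=\mathbb E\ln(\ell_r/L_0)$. Then $\Phi_r\ge0$ and $\Phi_0\le\ln\ln(eK)$.

We always have $\ell_{r+1}\le\ell_r+\ln2$, so $\ln\ell_{r+1}\le\ln\ell_r+1/L_0$. If the sample has scale $j\ge1$ under $q_r$ and $X\in\Lambda_j$, then
$$\ell_{r+1}\le L_0+(j+1)\ln2+\frac{L_j}8\le\frac{L_j}2+\frac{L_j}8+\frac{L_j}8\le\frac34\,\ell_r .$$
Since $\ln(4/3)>1/4$, we get $\Phi_{r+1}\le\Phi_r+1/L_0-\gamma_r/4$. Summing over $r<\rho$ gives
$$\min_{r<\rho}\gamma_r\le4\left(\frac{\Phi_0}\rho+\frac1{L_0}\right)\le\eta.\qquad\square$$

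### A.2 Proof of Lemma 4.3

Condition on $\mathcal G$. We show by induction on $i$ that
$$\big(\mathbf Y,(\tilde X_a)_{a\in S,\,a\le i},X_{>i}\big)\quad\text{and}\quad\big(\mathbf Y,(X_a)_{a\in S,\,a\le i},X_{>i}\big)$$
have the same law. This is trivial for $i=0$, and dropping $i$ only takes a marginal.

If $i$ is kept, the definition of $\nu_i$ shows that $(\mathbf Y,Z_{i-1},\tilde X_i,X_{>i})$ has the same law as $(\mathbf Y,Z_{i-1},X_i,X_{>i})$. The earlier $\tilde X_a$ are drawn from $Z_{i-1}$ with fresh randomness. So replacing $X_i$ by $\tilde X_i$ in the induction hypothesis does not change the law.

Thus $(\tilde X_i,Y_i)_{i\in S}$ has the law of $(X_i,Y_i)_{i\in S}$. Given $\mathcal G$, samples of equal scale are exchangeable, and $S$ and $T$ have the same number of indices of each scale. Listed in random order, the samples indexed by $S$ and by $T$ therefore have the same law. Finally, $T$ was chosen independently of the batch, so after averaging over $\mathcal G$ this is the law of $k$ samples from $\Pi$. $\square$

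### A.3 Proof of Lemma 4.4

Condition on $\mathcal G$. For each $y$, the number $D$ of secrets of scale $j$ is at most $te^{2L_j-L_0}$. Since $B\ge t$, the number of multisets of $B$ such secrets is
$$\binom{D+B-1}{B}\le\big(e(D/B+1)\big)^B\le e^{2BL_j}.$$
Hence $H(\nu_i\mid\mathbf Y)\le c_{J_i}$ for $i\in S$.

Put $\Psi_i=I(Z_i;X_{>i}\mid\mathbf Y)$. The chain rule gives $\Psi_{i-1}=I_i+I(Z_{i-1};X_{>i}\mid\mathbf Y)$. Consequently
$$I_i\le\Psi_{i-1},\qquad\Psi_i\le\Psi_{i-1}-I_i+c_{J_i}\mathbf 1[i\in S].$$
As $\Psi_0=0$, for every $i$ we obtain
$$\sum_{a\le i}I_a\le\sum_{a\in S,\ a<i}c_{J_a}.\tag{2}$$

Suppose that a heavy index $i$ of scale $j$ is kept. Then $M_j-k_j$ indices of scale $j$ have already been dropped. They were dropped before the quota was met, so all of them are heavy. By (2),
$$(M_j-k_j+1)\,\theta_j\le\sum_{j'\le j}k_{j'}c_{j'}-c_j .$$
For each scale with $k_j\ge1$, the number of heavy kept indices is thus at most $k_j$ times the ratio of the right side to the left side. Writing $U_j=M_j-k_j$, their total number is at most
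$$\sum_{\substack{a,b\in T,\ a\ne b\\ J_b\le J_a}}\frac{c_{J_b}}{\theta_{J_a}(1+U_{J_a})}.\tag{3}$$

We now average over $T$, keeping the scales fixed. Let $j=J_a$. Given $a,b\in T$, the complement of $T$ is a uniform $(M-k)$-subset of the other $M-2$ indices. Let $N$ be the number of those $M-2$ indices that have scale $j$, so that $N+1\ge M_j/2$. The identity $\binom Nu/(u+1)=\binom{N+1}{u+1}/(N+1)$ and Vandermonde's formula give
$$\mathbb E\left[\frac1{1+U_j}\,\middle|\,a,b\in T\right]\le\frac{\binom{M-1}{M-k+1}}{(N+1)\binom{M-2}{M-k}}=\frac{M-1}{(N+1)(M-k+1)}\le\frac4{M_j},$$
where we used $k\le M/2$. Also $\mathbb P(a,b\in T)\le k^2/M^2$. So the expectation of (3) is at most
$$\frac{k^2}{M^2}\sum_{b=1}^M\ \sum_{j\ge J_b}\frac{4c_{J_b}}{\theta_j}=\frac{8k^2c_0}{M\theta_0}\le\eta k.\qquad\square$$

### A.4 Proof of Lemma 4.5

Condition on $\mathcal G$. For each index $i$ define a number $u_i$ as follows.

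- If $J_i=0$, it is the best expected gain on $X_i$ of a guess computed from $\mathbf Y$ and the other secrets in the batch.
- If $J_i\ge1$, it is the best probability that $X_i$ lies in a short list for scale $J_i$ computed from the same data.

We claim that every light $i\in S$ satisfies
$$\mathbb E\,V_g(\nu_i)\le u_i+2\eta.\tag{4}$$

Let $p$ be the law of $X_i$ given $(\mathbf Y,X_{>i})$, and let $p'$ be its law given also $Z_{i-1}$. Then $\mathbb E\,\mathrm{KL}(p'\|p)=I_i$. We have $\|g(w,\cdot)\|_2^2\le t$ and $\mathbb E\|\nu_i-p'\|_2^2\le1/B$. By Cauchy–Schwarz,
$$\mathbb E\,V_g(\nu_i)\le\mathbb E\,V_g(p')+\sqrt{t/B}\le\mathbb E\,V_g(p')+\eta .$$

If $J_i=0$, Pinsker's inequality gives $\mathbb E\,V_g(p')\le\mathbb E\,V_g(p)+\sqrt{\theta_0/2}\le u_i+\eta$.

If $J_i=j\ge1$, put $\lambda=L_j/8=2^j/\eta$ and $\Lambda=\{x:p(x)\ge e^{-\lambda}/t\}$. This is a short list. For any guess $w$, the function $\varphi=g(w,\cdot)\mathbf 1_{\mathcal X\setminus\Lambda}$ satisfies $\mathbb E_p\varphi\le e^{-\lambda}$, because $g$ has width $t$. Hence $\mathbb E_pe^{\lambda\varphi}\le1+e^\lambda\mathbb E_p\varphi\le2$. The variational inequality
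$$\lambda\,\mathbb E_{p'}\varphi\le\mathrm{KL}(p'\|p)+\ln\mathbb E_pe^{\lambda\varphi}$$
holds for every $w$, and so
$$\mathbb E\,V_g(p')\le\mathbb P(X_i\in\Lambda)+\frac{\theta_j+\ln2}\lambda\le u_i+\eta .$$
This proves (4).

The numbers $u_i$ do not depend on $T$, and by exchangeability they agree within each scale. Therefore $\sum_{i\in S}u_i=\sum_{i\in T}u_i$. In the original numbering of the batch, this sum has unconditional expectation $k\,\mathbb Eu_1$.

An attacker who knows $F$, $Y_1$ and the other $M-1$ samples can compute all scales except $J_1$. It can play the guess that is optimal in the case $J_1=0$. Since $g\ge0$ and it has used at most $m$ samples, $\mathbb E[u_1\mathbf 1_{J_1=0}]\le G_m(\Pi)$. It can also compute, for each $j\ge1$, the optimal short list for the case $J_1=j$. Lemma 4.2 then gives $\mathbb E[u_1\mathbf 1_{J_1\ge1}]\le\eta$. Together with (4), this proves the lemma. $\square$

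## B Proofs for the statistical bounds

We use the minimax theorem in the following form [18]. If a function on a product of two convex sets is affine in each argument, and is continuous in the first argument, whose set is compact, then $\max\inf=\inf\max$. Here the first set is the finite-dimensional polytope of learners with $m$ samples, and the second is a convex set of ensembles.

### B.1 Proof of Theorem 3.2

By the minimax theorem, it suffices to show that every ensemble satisfies
$$G_m(\Pi)\ge\mathbb E_{P\sim\Pi}\bar A(P)-\beta(A)-\varepsilon.\tag{5}$$
Let $\eta=\varepsilon/5$ and $k=\lceil n^2/\eta\rceil$.

*The second bound in (1).* Take $(Y_i,\nu_i)_{i\le k}$ from Theorem 4.1. Let $Q$ be the random system that chooses a uniform index $i$, outputs $Y_i$, and draws the secret from $\nu_i$. Revealing $i$ can only help the adversary, so $V_g(Q)\le\frac1k\sum_iV_g(\nu_i)$. Therefore
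$$\mathbb E\,\bar A(Q)\le\mathbb E\,V_g(Q)+\beta(A)\le G_m(\Pi)+4\eta+\beta(A).$$
The indices of $n$ samples from $Q$ are distinct except with probability at most $n^2/k\le\eta$. Given distinct indices, and averaged over $Q$, the samples have the law of $n$ samples from $\Pi$. Hence $\mathbb E\,\bar A(Q)\ge\mathbb E_{P\sim\Pi}\bar A(P)-\eta$, which proves (5).

*The first bound in (1).* Let $s=\lceil n\eta^{-2}\ln K\rceil$, and take $m=sn+k$ samples, with observables $\mathbf Y$. The numbers $h_r=H(X_{r+1}\mid X_{\le r},\mathbf Y)$ lie in $[0,\ln K]$, and are nonincreasing by exchangeability. So some $r\in\{0,n,\dots,(s-1)n\}$ has $h_r-h_{r+n}\le\eta^2/n$.

For $r<i\le r+k$, let $\nu_i$ be the law of $X_i$ given $(X_{\le r},\mathbf Y)$. Then $\mathbb E\,V_g(\nu_i)\le G_m(\Pi)$. For any $n$ distinct such indices, the expected divergence of the joint conditional law from the product of the $\nu_i$ is
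$$\sum_{a=0}^{n-1}(h_r-h_{r+a})\le\eta^2 .$$
By Pinsker's inequality, the preceding argument applies with one further error of at most $\eta$, and gives (5). $\square$

### B.2 Proof of Corollary 4.6

Apply Theorem 4.1 to the one-try gain, with $\eta=\varepsilon/5$, $k=\lceil d/\eta\rceil$, and any ensemble of systems of the form $X=h(Y)$, $h\in\mathcal H$. By part (a), almost surely every selection from the supports of the $\nu_i$ is realized on $Y_1,\dots,Y_k$ by a member of $\mathcal H$. The indices at which $\nu_i$ is not a point mass therefore have distinct observables, and there are at most $d$ of them. Part (b) gives $G_m(\Pi)\ge1-d/k-4\eta\ge1-\varepsilon$. The minimax theorem concludes the proof. $\square$

## C Proofs of the lower bounds

### C.1 From gadgets to gaps

Let $\eta=\varepsilon/2$, and let $g$ be a $t$-tries gain with $t\ge1$. A *gadget of length $d$* consists of a nonempty set $\mathcal H\subseteq\mathcal X^d$ and a consistency relation on $\mathcal X\times[d]$ such that:

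1. For all $h\in\mathcal H$ and all $i,j$, the pairs $(h_i,i)$ and $(h_j,j)$ are consistent.
2. For uniform $h\in\mathcal H$ and each $i$, every guess computed from the other entries has expected gain at most $\eta$ on $h_i$.
3. Two independent samples from any system on $\mathcal X\times[d]$ with $V_g\le1-\eta$ are inconsistent with probability at least $\eta^2/8$.

**Lemma C.1.** A gadget of length $d$ gives a gap $(n,c_\varepsilon n^2d)$ for all large $n$.

*Proof.* Let $\mathcal Y=[k]\times[d]$, and call the first coordinate the *cell*. For $h^1,\dots,h^k\in\mathcal H$, consider the system with $Y=(a,i)$ uniform and $X=h^a_i$. It has $V_g=1$. The estimator outputs $0$ if two samples in one cell are inconsistent, and $1$ otherwise. By property 1 it always outputs $1$ on these systems.

Let $Q$ be any system with $V_g(Q)\le1-2\eta$. Its vulnerability is the weighted average of the conditional vulnerabilities of its cells. So the cells of vulnerability at most $1-\eta$ have total mass at least $\eta$. By the birthday bound, a block of $O(\sqrt k/\eta)$ samples contains two in one such cell with probability at least $1/2$. Given the cells, the first such pair is inconsistent with probability at least $\eta^2/8$. Thus $n=O_\varepsilon(\sqrt k)$ samples make $\bar A(Q)\le\varepsilon$, and the optimism is at most $\varepsilon$.

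Finally, draw the $h^a$ independently and uniformly. After at most $\eta kd$ samples, a fresh observable has already appeared with probability at most $\eta$. If it has not, property 2 bounds the expected gain by $\eta$. The average gain is therefore at most $\varepsilon$. Take $k$ proportional to $n^2$. $\square$

### C.2 Proof of Theorem 5.1

Put $s=\lfloor\eta t\rfloor$, $d=\lfloor s/100\rfloor$ and $K=8^d$, so that $s\ge40\ln K$. For large $t$, a uniformly random graph on $K$ vertices has both of the following properties with positive probability.

- Every set of fewer than $d$ vertices has at least $4^d$ common neighbours. By Chernoff's bound, each of the at most $K^d$ sets fails with probability $e^{-\Omega(4^d)}$.
- For any two $s$-sets, at least $s^2/8$ ordered pairs in their product are distinct and nonadjacent. By Hoeffding's bound, each of the at most $K^{2s}$ choices fails with probability at most $e^{-s^2/16}$.

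Fix such a graph. Let $\mathcal H$ be its set of ordered $d$-cliques, and call two samples consistent if their secrets are equal or adjacent. Property 1 is clear. Given the other entries, $h_i$ is uniform on at least $4^d$ vertices. Since $t4^{-d}\le\eta$ for large $t$, property 2 holds.

If $V_g\le1-\eta$, the secrets outside the $t$ most likely ones have total mass at least $\eta$, and each has mass at most $1/t$. Their normalized distribution has atoms of size at most $1/s$, so it is a mixture of uniform distributions on $s$-sets. This gives property 3, and Lemma C.1 applies. $\square$

### C.3 Proof of Theorem 5.2

Fix a finite field $\mathbb F$ with $|\mathbb F|\ge1/\eta$. Call a tree with vertices coloured from $[d]$ *admissible* if every connected subtree using $s$ colours has at most $2^{s-1}$ vertices. In an admissible tree, adjacent vertices have different colours, and all connected subtrees are admissible.

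*Joining trees.* Let $\tau$ be admissible, with a vertex $u$ of colour $i$ and no vertex of colour $j$. Let $\tau'$ be admissible, with a vertex $v$ of colour $j$ and no vertex of colour $i$. Then adding the edge $uv$ gives an admissible tree. Indeed, a subtree through that edge with $s$ colours has at most $s-1$ colours on each side, so it has at most $2\cdot2^{s-2}$ vertices.

*The secrets.* A *history* is a finite sequence $\omega=((i_1,a_1),\dots,(i_N,a_N))$ in $[d]\times\mathbb F$. For an admissible tree $\tau$ with root $u$, put
$$C_\omega(\tau,u)=\sum_\phi\prod_{z\in\tau}a_{\phi(z)} .$$
The sum is over maps $\phi$ from the vertices to $[N]$ such that $i_{\phi(z)}$ is the colour of $z$, and $\phi$ strictly increases along each edge directed towards $u$.

Let $h_i(\omega)$ be the vector of these values over the isomorphism classes of rooted admissible trees with root colour $i$. There are at most $(4d)^{2^{d-1}}$ classes. These vectors thus lie in a set $\mathcal X$ with
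$$\ln|\mathcal X|\le(4d)^{2^{d-1}}\ln|\mathbb F| ,$$
and for large $K$ we may take $d=\Omega(\ln\ln\ln K)$ with $|\mathcal X|\le K$.

Let $\mathcal H$ be the set of all tuples $(h_1(\omega),\dots,h_d(\omega))$. Call $(x,i)$ and $(x',j)$ consistent if some $h\in\mathcal H$ has $h_i=x$ and $h_j=x'$. Property 1 is immediate.

*Property 2.* Append $(i,a)$ to a history. Only a root can be mapped to the new position. So all $h_j$ with $j\ne i$ are unchanged, while the one-vertex coordinate of $h_i$ increases by $a$. Given the other entries of a uniform $h\in\mathcal H$, the entry $h_i$ is therefore uniform on at least $|\mathbb F|$ values.

*An identity.* Let $u=z_1,\dots,z_r=v$ be a path in an admissible tree $\tau$, with $r\ge2$. Deleting the edge $z_lz_{l+1}$ leaves trees $\tau_l\ni u$ and $\tau'_l\ni v$. For every history,
$$C_\omega(\tau,v)+\sum_{l=1}^{r-1}(-1)^lC_\omega(\tau_l,u)\,C_\omega(\tau'_l,v)+(-1)^rC_\omega(\tau,u)=0.\tag{6}$$
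To see this, number the terms $l=0,\dots,r$. Term $l$ sums over the colour-respecting maps that increase towards the path on all edges outside it, and satisfy
$$\phi(z_1)>\dots>\phi(z_l),\qquad\phi(z_{l+1})<\dots<\phi(z_r).$$
Consecutive values on the path differ, because their colours do. A map thus occurs only if its values decrease to a minimum at some $z_\mu$ and then increase. It then occurs exactly for $l=\mu-1$ and $l=\mu$, with opposite signs. This proves (6).

*There are no squares.* Let $x\ne\tilde x$ and $x'\ne\tilde x'$. We claim that $(x,i)$ and $(\tilde x,i)$ cannot both be consistent with both $(x',j)$ and $(\tilde x',j)$. This is clear for $i=j$. Suppose that it happens for some $i\ne j$.

When $u$ has colour $i$ and $v$ has colour $j$, identity (6) involves only $h_i$ and $h_j$. It therefore holds for each of the four consistent pairs.

Take a smallest rooted tree $(\tau,u)$ on which $x$ and $\tilde x$ differ. If $\tau$ had a vertex $v$ of colour $j$, subtracting (6) for $(x,x')$ and for $(\tilde x,x')$ would show that they agree on $(\tau,u)$. So $\tau$ avoids colour $j$. Likewise, $x'$ and $\tilde x'$ differ on a rooted tree $(\tau',v)$ that avoids colour $i$.

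Join the two roots to form an admissible tree $\sigma$. For the new edge, (6) reads
$$x(\sigma,u)+x'(\sigma,v)=x(\tau,u)\,x'(\tau',v).$$
The alternating sum of this equation over the four pairs is
$$0=\big(x(\tau,u)-\tilde x(\tau,u)\big)\big(x'(\tau',v)-\tilde x'(\tau',v)\big).$$
Both factors are nonzero, a contradiction.

*Property 3.* Take a system with Bayes vulnerability at most $1-\eta$. Draw an observable $i$ and two conditionally independent secrets $x,\tilde x$. They differ with probability at least $\eta$. Independently draw $j,x',\tilde x'$ in the same way. With probability at least $\eta^2$, one of the four cross pairs is inconsistent. Each cross pair consists of two independent samples, so it is inconsistent with probability at least $\eta^2/4$. Lemma C.1 now applies. $\square$

### C.4 Proof of Theorem 5.3

*The systems.* Let $\mathbb F$ have $2^d$ elements, and fix $\Gamma\subseteq\mathbb F\setminus\{0\}$ of size $2d$. Choose a permutation $\phi$ of $\mathbb F$. Choose a *slope* $\alpha_{u,r}\in\mathbb F$ for each $u\in\mathbb F$ and each word $r$ over $\Gamma$ of length less than $d$. Define a table $D$ by $D(0,u,r)=\alpha_{u,r}$ for such words, and by
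$$D(1,\phi(u),r)=u+\sum_{j=1}^d\alpha_{u,r_1\dots r_{j-1}}\,r_j\qquad(r\in\Gamma^d).\tag{7}$$
We view the values (7) as the leaves of a tree with root value $u$.

A secret is a uniform pair $(u,a)$, where $a$ is an address of the table. The channel outputs $(\phi(u),a,D(a))$. It is injective, and its inputs and outputs have $O(d\log d)$ bits.

*The estimator.* In one round, take a sample $((u,a),(z,a',\cdot))$ and check that $a'=a$. Choose a uniform $r\in\Gamma^d$. Read the entry at $(1,z,r)$ and the $d$ slopes of $u$ along $r$, and check (7). An address $b$ is read by querying the secret $(0,b)$ and taking the last component of the answer. The estimator outputs $1$ if $\lceil4\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ rounds all pass, and $0$ otherwise. On our systems it always outputs $1$.

Now take any prior and any channel on these alphabets. Let $p(u,z)$ be the probability that the check of (7) passes for $(u,z)$. For $u\ne u'$, run both checks with the same $r$ and the same answer at $(1,z,r)$. The two partial sums in (7) start out different. While they differ, at most one value of the next $r_j$ makes them equal, and the slopes at that step are independent of $r_j$. So they end equal with probability at most $d/|\Gamma|=1/2$. It follows that $p(u,z)+p(u',z)\le3/2$.

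Hence, if $u(z)$ maximizes $p(\cdot,z)$, every other $u$ has $p(u,z)\le3/4$. Whenever the strategy that guesses $(u(z),a')$ is wrong on the sample, the round fails with probability at least $1/4$. If the vulnerability is at most $1-\varepsilon$, each round therefore fails with probability at least $\varepsilon/4$, and $\bar A\le\varepsilon$. This proves (a).

*The attacker.* Choose $\phi$ and the slopes uniformly and independently. Any fixed set of fewer than $2^d$ leaves of one tree has a joint law that does not depend on the root value. This follows by induction on the depth. At most one child of the root has $2^{d-1}$ or more of the chosen leaves below it, and that child's value is uniform. Given the first slope, the subtrees are independent, and the induction hypothesis covers all the others.

Say that $u$ is *named* when it is the first component of a query or of the final guess, or appears in an address $(0,u,r)$ of a query or of the target. At most $2m+2$ values are named. We may help the attacker by revealing $\phi(u)$ and all slopes of $u$ whenever $u$ is named. We may also assume $m+1<2^d$, since otherwise (b) is trivial.

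At any time, each unrevealed tree has shown fewer than $2^d$ leaves. So the transcript has the same probability under all permutations that agree with the revealed values of $\phi$. The first component $z^*$ of the target observable is uniform and independent of $\phi$ and the slopes. Until it is named, $\phi^{-1}(z^*)$ is therefore uniform among the unnamed values. It is named with probability at most $(2m+2)2^{-d}$, and a correct guess must name it. Averaging over the family proves (b). $\square$
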